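# Minimax Error of the Normalized Graph Shift Operator Under Probabilistic Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract—**A graph convolutional network (GCN) must usually be built from a graph that contains errors. We determine how accurately any method can recover its shift operator, the augmented normalized adjacency matrix, when edges are deleted with probability $\epsilon_1$ and added with probability $\epsilon_2$. Consider all graphs with $N$ nodes and degrees at least $d$, and let $\nu=\epsilon_1d+\epsilon_2N$. For known parameters with $1\le d\le N/8$, $\epsilon_1+\epsilon_2\le3/4$ and $\nu\ge1$, the minimax expected error in spectral norm is, up to absolute constants,

$$\min\left\{1,\ \frac1d\sqrt{\frac{\log N}{\log\left(1+\min\{d,\log N\}/\nu\right)}}\right\}.$$

An explicit correction of the observed operator attains this rate. For fixed $\epsilon_1>0$ and no additions, it is consistent once $d\gg\sqrt{\log N}$, whereas the uncorrected operator needs degrees of order $\log N$. When also $d\le\min\{\epsilon_2N,\log N\}$, we obtain the optimal worst-case error of a simple GCN at every depth. It grows linearly with depth until it saturates.

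**Index Terms—**Graph neural network, probabilistic error model, minimax lower bound, normalized adjacency matrix, stability

## I. INTRODUCTION

A GCN propagates features by repeatedly applying a graph shift operator (GSO). Its sensitivity to graph errors is commonly studied in two steps. One bounds the spectral distance between the true and observed GSOs, and then passes that bound through the filters and layers.

Wang, Ollila and Vorobyov [1] carry out this program for the probabilistic error model of [3]. They bound the error of the augmented normalized adjacency matrix and deduce a bound, linear in depth, for the simple GCN (SGCN) of [4]. Expected-value bounds follow in [2], and other probabilistic stability analyses appear in [5], [6]. These works concern the operator computed directly from the perturbed graph. They leave open how much of its error is unavoidable.

The closest upper bounds come from random graph theory. In [7], [8], the normalized Laplacian of any graph with independent edges is shown to concentrate at rate $\sqrt{\log N/\delta}$, provided the minimum expected degree $\delta$ is at least $C\log N$. The logarithm is removed in [9] for Erdős–Rényi graphs, and in [10] when the degrees are comparable to $N$ times the largest edge probability. In [11], regularization is used to reach sparser graphs, again in terms of the largest edge probability. That parameter is unsuitable here, since a true edge survives with constant probability however sparse the graph is.

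On the statistical side, [12] gives spectral-norm minimax rates for an unnormalized matrix of edge probabilities. Debiasing of flipped edges goes back to randomized response [13], and is used for subgraph densities in [14] and block models in [15]. We know of no earlier minimax rate for the normalized GSO of an arbitrary graph.

In this paper, we prove a lower bound for every estimator (Theorem 1), show where the observed GSO fails (Theorem 2), and construct a GSO that attains the bound (Theorem 3). All three hold under condition (2) below. Without additions, the new upper bound removes the logarithm of [7], [8] when $d\ge\log N$, and it remains informative below that range. With additions, a further obstruction appears, caused by uncertainty in the degrees. We then apply the results to the SGCN.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $I$ is the identity, $J$ is the all-ones matrix, and $e_i$ is a standard basis vector. Logarithms are natural, and $\ell=\log N$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\gg b$ for $a/b\to\infty$.

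## II. PRELIMINARIES

### A. Graph Neural Network

For an integer $d$, let $\mathcal G(N,d)$ be the set of simple undirected graphs on $N$ labelled nodes with all degrees $d_i\ge d$. For adjacency matrix $A$, put $w_i=d_i+1$, $D=\operatorname{diag}(w_i)$ and

$$S=D^{-1/2}(A+I)D^{-1/2}.\tag{1}$$

Then $\|S\|=1$, and $S$ fixes the vector $(\sqrt{w_i})_i$. An SGCN of depth $K$ maps features $X$ and weights $H$ to $\sigma(S^KXH)$, where $\sigma$ is the row-wise softmax.

### B. Probabilistic Graph Error Model

The observed adjacency matrix $\hat A$ is obtained by deleting each edge with probability $\epsilon_1$ and adding each absent edge with probability $\epsilon_2$, independently over unordered pairs. A node of degree $d$ sees about $\nu=\epsilon_1d+\epsilon_2N$ errors. We put $\gamma=1-\epsilon_1-\epsilon_2$ and assume

$$1\le d\le N/8,\qquad \epsilon_1+\epsilon_2\le3/4,\qquad \nu\ge1.\tag{2}$$

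The minimax error at depth $K$ is

$$R_K=\inf_F\ \max_{G\in\mathcal G(N,d)}\mathbb E\|F(\hat A)-S^K\|.$$

The estimator $F$ may use $N,d,\epsilon_1,\epsilon_2$ and unlimited computation.

### C. Cited Inequalities

1. **Fano [16].** Let $T$ be uniform on a finite set $\mathcal T$, and let the observation have law $P_T$. Suppose $\mathrm{KL}(P_T\|P)\le\kappa$ for some $P$ and all $T$. Then every guess of $T$ fails with probability at least $1-(\kappa+\log2)/\log|\mathcal T|$.

2. **Bennett [16].** A sum $Y$ of independent centered variables, each bounded by one in modulus, with total variance at most $v$, satisfies $\mathbb P(|Y|\ge s)\le2\exp(-\frac s2\log(1+s/v))$.

3. **Finner [17].** Let $f_i\ge0$ be functions of independent variables, with each variable entering at most two of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

4. **Bandeira–van Handel [18, Thm. 1.1].** Consider a symmetric $N\times N$ matrix with entries $a_{ij}g_{ij}$, where the $a_{ij}$ are fixed and the $g_{ij}$, $i\le j$, are independent standard Gaussians. Its expected norm is at most $C(\max_i(\sum_ja_{ij}^2)^{1/2}+\sqrt\ell\max_{i,j}|a_{ij}|)$.

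## III. MAIN RESULTS

Define

$$L=\log\left(1+\frac{\min\{d,\ell\}}{\nu}\right),\qquad r=\frac1d\sqrt{\frac\ell L},\qquad r_0=\sqrt{\frac{\nu\max\{d,\ell\}}{d^3}}.$$

Since $x/(1+x)\le\log(1+x)\le x$,

$$\frac{\sqrt\nu}{d}\le r_0\le r\le r_0\sqrt{1+\min\{d,\ell\}/\nu}.\tag{3}$$

The first theorem limits every method that sees only $\hat A$.

**Theorem 1.** *Under (2):*

*(i) $R_1\ge c\min\{1,r\}$.*

*(ii) $R_K\ge c\min\{1,r_0\}$ for every $K\ge1$.*

*(iii) If $d\le\min\{\epsilon_2N,\ell\}$, then $R_K\ge c\min\{1,Kr\}$ for every $K\ge1$.*

**Proof.** See Appendix A.

The proof exhibits three kinds of change that the noise can conceal: small degree changes throughout the graph, a common degree change in one cluster, and a concentrated burst of edge changes.

### A. Case 1: Observed Matrix as GSO

Let $\hat S$ be (1) computed from $\hat A$, as in [1, Thm. 3].

**Theorem 2.** *Under (2), there is a graph in $\mathcal G(N,d)$ for which*

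$$\mathbb E\|\hat S-S\|\ge c\min\{1,\epsilon_2N/d\}.$$

*On the same graph, $\mathbb E\|\hat S-S\|\ge c$ whenever $\epsilon_1>0$ and $4d\log(e/\epsilon_1)\le\log(N/4)$.*

**Proof.** See Appendix B.

Theorem 2 shows that, for fixed $\epsilon_1>0$, no sharper analysis of $\hat S$ can give a uniformly vanishing error unless $d\gg\epsilon_2N$ and $d$ is at least of order $\log N$.

### B. Case 2: Corrected Matrix as GSO

We remove the bias of the entries and prevent the estimated degrees from falling below $d$:

$$\tilde A=\frac{\hat A-\epsilon_2(J-I)}\gamma,\qquad \tilde w_i=1+\max\Big\{d,\sum_j\tilde A_{ij}\Big\}.$$

With $\tilde D=\operatorname{diag}(\tilde w_i)$, let

$$S^\circ=\tilde D^{-1/2}(\tilde A+I)\tilde D^{-1/2},\qquad \tilde S=\frac{S^\circ}{\max\{1,\|S^\circ\|\}}.$$

Apart from a diagonal and a rank-one term, $\tilde S$ has the sparsity pattern of $\hat A$.

**Theorem 3.** *Under (2), every graph in $\mathcal G(N,d)$ satisfies*

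$$\mathbb E\|\tilde S-S\|\le C\min\{1,r\}.$$

*Consequently, $R_1\asymp\min\{1,r\}$.*

**Proof.** See Appendix C.

Theorem 3 needs no bound on the maximum degree. It also applies when some degree estimates are wrong by a large factor, because only neighbourhood averages of the degree errors need to be small.

### C. The Stability of SGCN

Both $S$ and $\tilde S$ have norm at most one. Telescoping, as in [1, Thm. 1], gives

$$\|\tilde S^K-S^K\|\le\min\{2,K\|\tilde S-S\|\}.\tag{4}$$

Consider an SGCN with $n_c\ge2$ classes. For any predictor $\Phi$ built from $\hat A$, define its loss as

$$\sup_{X\ne0,\,H\ne0}\frac{\|\Phi(X,H)-\sigma(S^KXH)\|_F}{\|X\|_F\|H\|}.\tag{5}$$

Let $R_K^{\rm out}$ be the minimax expected value of this loss over $\mathcal G(N,d)$.

**Corollary 1.** *Assume (2). For every $K\ge1$,*

$$c\min\{1,r_0\}\le R_K\le C\min\{1,Kr\}.$$

*If $d\le\min\{\epsilon_2N,\ell\}$, then*

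$$R_K\asymp\min\left\{1,\ K\sqrt{\frac{\epsilon_2N\log N}{d^3}}\right\}.$$

*The same bounds hold for $R_K^{\rm out}$, with the lower bounds divided by $n_c$.*

**Proof.** See Appendix D.

In this regime, the linear growth with depth found in [1, Cor. 1] is therefore unavoidable for any predictor of the clean output.

## IV. WORKED EXAMPLES

### A. Degree Thresholds

Fix $K$ and $\epsilon_1>0$, write $\eta=\epsilon_2N$, and let $N\to\infty$ subject to (2). Since $\nu\ge\epsilon_1d$, (3) and Corollary 1 show that $R_K$ has order

$$\min\left\{1,\sqrt{\frac{(d+\eta)(d+\log N)}{d^3}}\right\},$$

with constants depending on $K$ and $\epsilon_1$. Hence $R_K\to0$ if and only if

$$d\gg\sqrt\eta+\sqrt{\log N}+(\eta\log N)^{1/3}.\tag{6}$$

The table compares the conditions for a uniformly vanishing GSO error.

| Additions | Necessary for $\hat S$ | Necessary for any method, sufficient for $\tilde S$ |
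|---|---|---|
| $\epsilon_2=0$ | $d=\Omega(\log N)$ | $d\gg(\log N)^{1/2}$ |
| $\epsilon_2=(\log N)/N$ | $d\gg\log N$ | $d\gg(\log N)^{2/3}$ |
| $\epsilon_2>0$ fixed | No $d$ suffices | $d\gg\sqrt N$ |

### B. Effect of Unknown Degrees

Suppose the graph is known to be $d$-regular. Lemma 4 below, with $u_i=d+1$, $v=\nu$ and $p=1$, shows that $(\tilde A+I)/(d+1)$ has expected error at most $C\sqrt{\nu+\ell}/d$. The third term of (6) then disappears. Thus the exponent $2/3$ in the table is the cost of not knowing the normalization.

## V. CONCLUSION AND DISCUSSION

Under (2), we determined the minimax error of the augmented normalized GSO up to absolute constants, jointly in size, minimum degree and both error probabilities.

For $K\ge2$, our bounds match at fixed depth when $\nu$ is at least of order $\min\{d,\log N\}$, and at all depths when $d\le\min\{\epsilon_2N,\log N\}$. We have not determined the rate in the other cases. The SGCN loss is a supremum over inputs, so a particular feature matrix may be easier. The corrected GSO also uses $d,\epsilon_1,\epsilon_2$, and adaptation to an unknown $d$ remains open.

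## APPENDIX A: PROOF OF THEOREM 1

We use the standard reduction from estimation to testing. Using many disjoint blocks to force a logarithmic term is familiar from the examples in [18].

### Construction

Let $G_0$ be a disjoint union of cliques. There are $b=\lfloor N/(8d)\rfloor$ *active* cliques of size $4d$. The remaining nodes, at least $N/2$ of them, form *passive* cliques with sizes in $[4d,8d)$.

In each active clique, mark three disjoint sets of $d$ nodes, called *sources*, *targets* and *witnesses*. There are $bd\ge N/16$ sources. Assign *partners* to each source as follows.

- **Addition case,** $\epsilon_2N\ge\nu/2$. The partners are all passive nodes, and $\epsilon=\epsilon_2$.
- **Deletion case,** otherwise. The partners are the targets of the source's own clique, and $\epsilon=\epsilon_1$.

In both cases, the number $n$ of partners satisfies $n\ge d$ and $\epsilon n\ge\nu/4$.

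Fix an integer $1\le k\le d$. For each source, fix $k$ disjoint groups of $m=\lfloor n/k\rfloor$ partners, so that $m\epsilon\ge\nu/(8k)$.

For a set $T$ of sources, define a random graph $G_T$ as follows. For each $i\in T$ and each of its groups, independently choose a uniform member $j$ and toggle the pair $\{i,j\}$ in $G_0$. No node loses more than $d$ edges, so $G_T\in\mathcal G(N,d)$.

**Lemma 1.** *Let $\mathcal T$ be a family of at least 16 sets of $s$ sources, with*

$$sk\log(1+8k/\nu)\le\tfrac14\log|\mathcal T|.\tag{7}$$

*Suppose $\|S^K-S'^K\|\ge\Delta$ for the GSOs of all realizations of $G_T,G_{T'}$ with distinct $T,T'\in\mathcal T$. Then $R_K\ge\Delta/4$.*

**Proof.** Let $P_T$ be the law of $\hat A$, averaged over $G_T$, and let $P_0$ be its law under $G_0$. Both laws factor over the $sk$ groups of pairs, and they agree on all other pairs.

Within one group, let $\beta_j$ indicate that the $j$th observed pair differs from $G_0$. Under $P_0$, these are independent Bernoulli variables of mean $\epsilon$. Toggling a pair changes its mean to $\epsilon+\gamma$. The likelihood ratio of the group is therefore

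$$1+\frac{\gamma}{m\epsilon(1-\epsilon)}\sum_{j=1}^m(\beta_j-\epsilon).$$

Its second moment under $P_0$ is $1+\gamma^2/(m\epsilon(1-\epsilon))\le1+8k/\nu$, since $\gamma\le1-\epsilon$. By Jensen's inequality, $\mathrm{KL}(P_T\|P_0)$ is at most the left side of (7).

Fano's inequality now shows that every guess of a uniform $T$ fails with probability at least $1/2$. An estimate with error below $\Delta/2$ identifies $T$, so the average error is at least $\Delta/4$. ∎

**Lemma 2.** *Let $S,S'$ be the GSOs of any realizations of $G_T,G_{T'}$, and let $K\ge1$.*

*(a) Always, $\|S^K-S'^K\|\ge c(k/d)\sqrt{|T\setminus T'|/N}$.*

*(b) If $T$ lies in one clique and $T'$ avoids that clique, then $\|S^K-S'^K\|\ge c|T|k/d^2$.*

*(c) In the addition case, the bound in (b) improves to $c\min\{1,K|T|k/d^2\}$.*

*(d) If $T,T'$ are nonempty and disjoint, and each lies in one clique, then*

$$\|S-S'\|\ge c\max\{\sqrt k/d,\ k\sqrt{|T|}/d^{3/2}\}.$$

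**Proof.** Let $w_j$ and $D$ refer to $G_T$. Witnesses have $w_j=4d$, while members of $T$ have $w_j=4d\pm k$, with the sign fixed by the case. If $T$ lies in one clique, each node belongs to at most $d$ toggled pairs, so $3d\le w_j\le9d$.

*(a)* Match each source $i$ with a distinct witness $i^*$ in its clique, and put $z=\sum_{i\in T\setminus T'}(e_i-e_{i^*})$. Each such $i$ has the same closed neighbourhood as $i^*$ in $G_{T'}$. Hence $S'z=0$.

The vector $v=(\sqrt{w_j})_j$ satisfies $Sv=v$ and $\|v\|^2\le10dN$. Thus

$$|v^T(S^K-S'^K)z|=|v^Tz|\ge|T\setminus T'|\,\frac{k}{5\sqrt d}.$$

Dividing by $\|v\|\|z\|$ proves (a).

*(b)* Let $x$ be the unit-norm indicator of the clique containing $T$. This clique is an unchanged component of $G_{T'}$, so $S'x=x$. It suffices to bound $\delta=\|x-S^Kx\|$ from below.

The augmented adjacency matrix of $G_0$ is positive semidefinite, and the toggles change it by norm at most $d$. All eigenvalues $\lambda$ of $S$ therefore lie in $[-1/3,1]$. On this interval, $1-\lambda^K\ge\frac23(1-\lambda)$. Hence $\delta\ge\frac23\|(I-S)x\|$.

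At each of the $d$ witnesses $y$ of the clique,

$$[(S-I)x]_y=\frac1{4d}\sum_{j\text{ in the clique}}\big(w_j^{-1/2}-(4d)^{-1/2}\big).$$

The nonzero summands have the same sign, and each $j\in T$ contributes modulus at least $ckd^{-3/2}$. Summing the squares over the witnesses proves (b).

*(c)* Keep $x$ and $\delta$ as in (b). We may assume $\delta\le1/10$. Put $z=S^Kx$ and $g=D^{-1/2}z$. On $[-1/3,1]$,

$$1-\lambda^{2K}\ge K\lambda^{2K}(1-\lambda^2)\ge\tfrac23K\lambda^{2K}(1-\lambda).$$

Since $1-\|z\|^2\le2\delta$, it follows that

$$\mathcal E:=\sum_{\{i,j\}\text{ edge of }G_T}(g_i-g_j)^2=z^T(I-S)z\le3\delta/K.\tag{8}$$

By Cauchy–Schwarz, the mean of $g$ over the witnesses of the clique is at least $(1-2\delta)/(4d)$. Its mean over any passive clique is at most $\delta/(4d)$. These means differ by at least $1/(6d)$.

For an added edge $\{i,j\}$ with $i\in T$, average over the paths $y,i,j,j'$, where $y$ is one of these witnesses and $j'$ lies in the clique of $j$. This gives

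$$\frac1{108d^2}\le\frac1d\sum_y(g_y-g_i)^2+(g_i-g_j)^2+\frac1{4d}\sum_{j'}(g_j-g_{j'})^2.$$

Sum over the $|T|k$ added edges. Each node belongs to at most $d$ of them, so each edge of $G_T$ receives total weight at most one on the right. Hence $\mathcal E\ge|T|k/(108d^2)$, and (8) proves (c).

*(d)* Fix $i\in T$. At each of its $k$ toggled pairs, one of $S_{ij},S'_{ij}$ is zero and the other is at least $1/(9d)$. The norm of row $i$ gives the first bound.

Next, restrict $S-S'$ to the rows in $T$ and the columns of the $d$ witnesses in that clique. All entries equal $(4d)^{-1/2}((4d\pm k)^{-1/2}-(4d)^{-1/2})$, which has modulus at least $ck/d^2$. The norm of this submatrix gives the second bound. ∎

### Choice of Families

First assume $N\ge N_0$, a sufficiently large absolute constant.

**Step 1: changes throughout the graph.** Take $k=\min\{d,\lfloor\sqrt\nu\rfloor\}$, so the left side of (7) is at most $8s$. Let $q=\lceil4e^{64}\rceil$, and form $s=\lfloor bd/q\rfloor\ge cN$ disjoint sets of $q$ sources.

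There are $q^s$ ways to select one source from each set. At most $2^sq^{s/2}$ selections differ from a given one in fewer than $s/2$ places. Greedy selection therefore gives a family of size at least $(q/4)^{s/2}$ with $|T\setminus T'|\ge s/2$ for distinct members. This family satisfies (7). Lemmas 1 and 2(a) yield

$$R_K\ge c\min\{1,\sqrt\nu/d\}.$$

This proves (ii) when $\ell<64d$.

**Step 2: changes in one cluster.** Suppose $d\le\ell$ and $\nu\ell\ge64d$. Take

$$s=d,\qquad k=\min\left\{d,\left\lfloor\sqrt{\nu\ell/(64d)}\right\rfloor\right\},$$

and let $\mathcal T$ consist of the source sets of the $b$ active cliques. The left side of (7) is at most $8dk^2/\nu\le\ell/8$, while $b\ge N/(16\ell)\ge\sqrt N$. Thus (7) holds.

Since $k/d\ge c\min\{1,r_0\}$, Lemmas 1 and 2(b) prove (ii) when $\ell\ge64d$.

Under the hypothesis of (iii), we are in the addition case and $\nu\ge d$, so this step also applies. Lemma 2(c) gives $R_K\ge c\min\{1,Kr_0\}$. Here $r\le\sqrt2r_0$ by (3), which proves (iii).

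**Step 3: a burst of changes.** If $\nu\ge\min\{d,\ell\}$, then (i) follows from (ii) and (3). Otherwise, $\log2\le L\le\log(1+\ell)$. Put

$$t=\left\lfloor\min\{d^2,\ell/(64L)\}\right\rfloor\ge1,\qquad k=\min\{t,d\},\qquad s=\lfloor t/k\rfloor.$$

Both $k$ and $s$ are at most $\min\{d,\ell\}$. The left side of (7) is therefore at most $8tL\le\ell/8$.

Take $\lfloor d/s\rfloor$ disjoint sets of $s$ sources from each active clique. This gives at least $N/(32\ell)\ge\sqrt N$ sets, so (7) holds.

Use the first bound of Lemma 2(d) if $t\le d$. If $t>d$, use the second, with $k=d$ and $s\ge t/(2d)$. In both cases,

$$R_1\ge c\sqrt t/d\ge c\min\{1,r\}.$$

**Small graphs.** If $N<N_0$, compare $G_0$ with one realization of $G_T$ having $|T|=k=1$. Lemma 2(b) gives separation $\Delta\ge c/d^2$ at every depth. The two observation laws have total variation distance $\gamma\le1-\epsilon$, and $\epsilon\ge1/(4N)$. Every test thus has average error probability at least $\epsilon/2$. Hence $R_K\ge\epsilon\Delta/4\ge c/N_0^3$, and decreasing $c$ completes the proof. ∎

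## APPENDIX B: PROOF OF THEOREM 2

Use $G_0$, and let $x$ be the unit-norm indicator of an active clique. For a node $i$ in this clique, let $\hat w_i$ be its observed augmented degree and $o_i$ its number of observed neighbours outside the clique. Then $\hat w_i\le4d+o_i$. Using $2(\hat w_i\hat w_j)^{-1/2}\le\hat w_i^{-1}+\hat w_j^{-1}$, we obtain

$$x^T(S-\hat S)x\ge\frac1{4d}\sum_i\frac{o_i}{\hat w_i}\ge\frac1{4d}\sum_i\frac{o_i}{4d+o_i}.$$

Each $o_i$ is binomial with mean $\mu=\epsilon_2(N-4d)\ge\epsilon_2N/2$. For $\mu>0$, Cauchy–Schwarz gives

$$\mathbb E\frac{o_i}{4d+o_i}\ge\frac{\mu^2}{\mathbb E[o_i(4d+o_i)]}\ge\frac\mu{4d+1+\mu}.$$

This proves the first claim, and also the second when $\epsilon_2N\ge d$.

Otherwise, $\epsilon_2\le1/8$ and $(1-\epsilon_2)^N\ge e^{-2d}$. Each of the at least $N/4$ active nodes then becomes isolated with probability at least $(\epsilon_1/e)^{4d}\ge4/N$. By Finner's inequality, the probability that none is isolated is at most $e^{-1/2}$. At an isolated active node, $\hat S_{ii}-S_{ii}=1-1/(4d)\ge3/4$. ∎

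## APPENDIX C: PROOF OF THEOREM 3

Since $\|S\|=1$, we have $\|\tilde S-S^\circ\|\le\|S^\circ-S\|$. Hence

$$\|\tilde S-S\|\le\min\{2,2\|S^\circ-S\|\},\tag{9}$$

and we may assume $r\le1$.

Put $B=A+I$, $Z=\tilde A-A=(\hat A-\mathbb E\hat A)/\gamma$ and $Q=\tilde D^{-1/2}D^{1/2}-I$. Then

$$S^\circ-S=QS+SQ+QSQ+\tilde D^{-1/2}Z\tilde D^{-1/2}.\tag{10}$$

### Degree Errors

Define

$$y_i=(\sqrt{\tilde w_i}-\sqrt{w_i})^2,\qquad Y_i=\frac1{w_i}\sum_jB_{ij}y_j,\qquad \Gamma=\frac1d\max_iY_i.$$

**Lemma 3.** *For all $t\ge0$, $\mathbb P(y_i\ge t)\le2e^{-Lt/32}$. Moreover, $\mathbb E\Gamma\le Cr^2$.*

**Proof.** Let $\theta=\nu/d$, $L_0=\log(1+1/\theta)\ge L$ and $\xi_i=\sum_jZ_{ij}$. Since $d_i\ge d$, we have $|\tilde w_i-w_i|\le|\xi_i|$. With $\varphi(s)=\min\{s^2/w_i,s\}$ and $\gamma\ge1/4$, this gives

$$y_i\le\varphi(|\xi_i|)\le16\varphi(\gamma|\xi_i|).$$

The variable $\gamma\xi_i$ is a sum of independent centered variables bounded by one. Its variance is at most $\epsilon_1d_i+\epsilon_2N\le\theta w_i$. Concavity and monotonicity of the logarithm give $s\log(1+s/(\theta w_i))\ge L_0\varphi(s)$. By Bennett's inequality,

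$$\mathbb P(y_i\ge t)\le2e^{-L_0t/32},$$

which proves the first claim.

Set $\lambda=L_0/256$. Integrating this tail gives $\mathbb Ee^{4\lambda y_i}\le3$. Since $\theta w_i\ge\nu\ge1$,

$$\mathbb Ey_i^2\le\frac{\mathbb E\xi_i^4}{w_i^2}\le\frac{256\,(3\theta^2w_i^2+\theta w_i)}{w_i^2}\le1024\,\theta^2.$$

The inequality $e^u\le1+ue^u$ and Cauchy–Schwarz now yield

$$\mathbb Ee^{2\lambda y_i}\le1+64\sqrt3\,\lambda\theta\le e^{112\lambda\theta}.$$

Each observed pair affects at most two of the $y_j$. Finner's inequality therefore gives $\mathbb Ee^{\lambda w_iY_i}\le e^{56\lambda\theta w_i}$. Since $d\le w_i$, Jensen's inequality gives $\mathbb Ee^{\lambda dY_i}\le e^{56\lambda\nu}$. Consequently,

$$\mathbb E\Gamma\le\frac1{\lambda d^2}\log\sum_i\mathbb Ee^{\lambda dY_i}\le\frac{256\ell/L+56\nu}{d^2}\le Cr^2,$$

where the last step uses (3). ∎

The diagonal entries $q_i$ of $Q$ satisfy $q_i^2=y_i/\tilde w_i\le y_i/d$. For any $x$, Cauchy–Schwarz gives

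$$\|QSx\|^2\le\sum_iq_i^2\sum_j\frac{B_{ij}x_j^2}{w_j}\le\Gamma\|x\|^2$$

and

$$|x^TQSQx|\le\sum_{i,j}B_{ij}\frac{|x_iq_j|}{\sqrt{w_i}}\frac{|x_jq_i|}{\sqrt{w_j}}\le\sum_{i,j}B_{ij}\frac{x_i^2q_j^2}{w_i}\le\Gamma\|x\|^2.$$

Therefore

$$\mathbb E\|QS+SQ+QSQ\|\le\mathbb E(2\sqrt\Gamma+\Gamma)\le Cr.\tag{11}$$

### Entry Errors

The next lemma combines thinning with a standard Gaussian comparison. The thinning produces the logarithmic gain when errors are rare.

**Lemma 4.** *Let $U=\operatorname{diag}(u_i)$ be deterministic, with $u_i\ge d$ and $(\epsilon_1d_i+\epsilon_2N)/u_i\le v/d$ for all $i$. For $\max\{\epsilon_1,\epsilon_2\}\le p\le1$,*

$$\mathbb E\|U^{-1/2}ZU^{-1/2}\|\le\frac Cd\sqrt{\frac{v/p+\ell}{\log(e/p)}}.$$

**Proof.** Let $\beta_{ij}$ indicate an error at $\{i,j\}$. Up to a deterministic sign, $\gamma Z_{ij}=\beta_{ij}-\mathbb E\beta_{ij}$. By symmetrization, the left side is at most $8\,\mathbb E\|(s_{ij}\beta_{ij}/\sqrt{u_iu_j})\|$, where the $s_{ij}$ are independent uniform signs indexed by unordered pairs.

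Take independent standard Gaussians $g_{ij}$ and independent Bernoulli variables $\beta'_{ij}$ of mean $\mathbb E\beta_{ij}/p$. Choose $t\ge0$ with $\mathbb P(|g_{ij}|\ge t)=p$, and put $\chi_{ij}=\operatorname{sign}(g_{ij})\mathbf 1\{|g_{ij}|\ge t\}$.

Then $\beta'_{ij}\chi_{ij}$ has the law of $s_{ij}\beta_{ij}$. Also $\mathbb E[g_{ij}\mid\chi_{ij}]=a\chi_{ij}$, where

$$a\ge\max\{t,\sqrt{2/\pi}\}\ge c\sqrt{\log(e/p)},$$

by the Gaussian tail bound $p\ge ce^{-t^2}$. By Jensen's inequality, replacing $\chi_{ij}$ with $g_{ij}/a$ cannot decrease the expected norm.

Put $V_i=(d/u_i)\sum_j\beta'_{ij}$. Applying the Bandeira–van Handel inequality conditionally on $\beta'$ gives the upper bound

$$\frac C{ad}\left(\mathbb E\sqrt{\max_iV_i}+\sqrt\ell\right).$$

Finally, $e^x-1\le2x$ on $[0,1]$ implies $\mathbb Ee^{V_i}\le e^{2v/p}$. Hence $\mathbb E\max_iV_i\le\ell+2v/p$. ∎

### Completion of the Proof

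Let $\tau=256\ell/L$. Take $u_i=d$ if $w_i<\tau$, and $u_i=\max\{d,w_i/4\}$ otherwise.

If $\tilde w_i<u_i$, then $w_i\ge\tau$ and $\tilde w_i<w_i/4$, so $y_i\ge\tau/4$. By Lemma 3, this happens for some $i$ with probability at most $2/N$. Outside that event,

$$\|\tilde D^{-1/2}Z\tilde D^{-1/2}\|\le\|U^{-1/2}ZU^{-1/2}\|.$$

Apply Lemma 4 with

$$v=4\nu+\epsilon_1\tau,\qquad p=\min\{1,\nu/\min\{d,\ell\}\}.$$

This $p$ is admissible because $\nu/d\ge\epsilon_1+\epsilon_2$. There are two cases.

- If $p=1$, then $L\le\log2$. Since $\nu\le\ell/L$ by (3), we get $v+\ell\le C\ell/L$.
- If $p<1$, then $\log2\le L\le\log(e/p)$, and $v/p\le4\ell+\tau\le C\ell$.

In both cases, $\mathbb E\|U^{-1/2}ZU^{-1/2}\|\le Cr$. Together with (9)–(11), this gives $\mathbb E\|\tilde S-S\|\le Cr+4/N$. The last term is absorbed because $r\ge1/d\ge1/N$. The matching lower bound is Theorem 1(i). ∎

## APPENDIX D: PROOF OF COROLLARY 1

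The bounds on $R_K$ follow from Theorems 1 and 3 and (4). When $d\le\min\{\epsilon_2N,\ell\}$, we have $\nu\asymp\epsilon_2N$, and (3) gives $r\asymp\sqrt{\epsilon_2N\ell/d^3}$.

Softmax is 1-Lipschitz. The predictor $\sigma(\tilde S^KXH)$ therefore has loss at most $\|\tilde S^K-S^K\|$, which gives the upper bounds on $R_K^{\rm out}$.

For the lower bounds, take $X=txe_1^T$ and $H=e_1h^T$, where $x,h$ are unit vectors and the entries of $h$ sum to zero. The derivative of softmax at zero sends $h$ to $h/n_c$. Letting $t\to0$ and maximizing over $x$ shows that two true SGCN maps have distance at least $\|S^K-S'^K\|/n_c$ in the norm (5).

Appendix A uses only pairwise separation and the triangle inequality. It therefore applies to this loss with $\Delta$ replaced by $\Delta/n_c$. ∎
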